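# A SHORT PROOF OF THE INDEX THEOREM FOR COMPETING MARKOV DECISION PROCESSES WITH INFLUENCE

Claude

*Autonomous unpublished manuscript*

Glazebrook showed that Nash index policies are optimal for a family of competing Markov decision processes with multiplicatively separable rewards, provided that each process has a dominating policy. We give a short proof, valid for general state spaces, indices of either sign and any rule for breaking ties. It verifies the optimality equation by means of one identity for the return of an index policy. The index theorems of Gittins, Whittle and Nash are not assumed, and follow as special cases.

**1. Introduction.** In the bandit problem of Gittins and Jones (1974) and Gittins (1979), one of several Markovian reward processes is advanced at each epoch while the rest stand still. It is optimal to advance a process of largest index. Whittle (1980) described the index through a retirement problem. He also extended the result to processes with decisions of their own, when each has a *dominating* policy, that is, one which is best whatever the retirement reward. Nash (1980) made a different extension, in which each idle process multiplies the current reward by a factor depending on its state, its *influence*. Indices may then be negative, and negative indices take precedence.

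Glazebrook [(1993), Theorem 7] combined the two extensions. His proof assumes Nash's theorem, together with an argument of Gittins [(1989), page 60] which confines attention to the process of highest index. It then expands the returns of two policies in infinite series, by adapting an accounting argument of Gittins [(1989), page 62], and compares their terms according to the sign of the index. A last step removes an auxiliary assumption needed for the expansion.

We know of no other proof of the combined result. The short proofs of Weber (1992) and Tsitsiklis (1994) concern processes with neither influence nor internal decisions. Brown and Smith (2013), Hadfield-Menell and Russell (2015) and Chawla, Christou, Harlev and Scully (2024) treat internal decisions without influence. Crosbie and Glazebrook (2000a) analyse Nash's model by the achievable region method. Denardo, Feinberg and Rothblum (2013) treat finite uncontrolled chains which may amplify later rewards.

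Our proof has two parts:

1. We write the Nash index as the tangent of an angle in $[0,\pi]$, so that both signs are handled together. See Section 2. This is a variant of a known device: Glazebrook and Greatrix (1995) transform the index so that larger values are preferred, and Crosbie and Glazebrook (2000b) work with its reciprocal.
2. We fix any process and compare the returns of an index policy before and after one run of that process's strongest competitor. The difference is a nonnegative multiple of a retirement value of the fixed process. The optimality inequalities for one process then pass directly to the family. See Section 3.

The identity in part 2 is a one-term counterpart of the series of Gittins and Glazebrook [see (3.5) in Glazebrook (1993)]. Its proof uses the interchange idea of Gittins and Jones, and the plan of verifying the optimality equation is Whittle's. What we add is that the identity holds for every process in every state, whether or not that process has the highest index, and that this is enough. Nash's theorem, the reduction, the series and the auxiliary assumption all become unnecessary.

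Section 4, which is not needed for the proof, illustrates the result with stoppable bandit processes.

**2. Nash indices as angles.** A *Markov decision process* (MDP) *with influence* has the following components:

1. A state $X(t)$, $t\in\mathbb N$, in a Borel space $\Omega$, which may be finite, countable or continuous.
2. Finite nonempty action sets $A(x)$ and a transition law $P(\cdot\,|\,x,a)$.
3. A bounded reward function $R(x,a)\ge0$ and a bounded influence function $Q(x)\ge0$.
4. A discount rate $\alpha\in[0,1)$.

All data and policies are measurable. Policies may be randomised and may depend on the history. Stopping times take values in $\{0,1,\ldots,\infty\}$, and any term carrying the factor $\alpha^\infty$ is zero.

We quote one standard result [Blackwell (1965)]. In a discounted MDP with bounded rewards and finite action sets, the optimal value is the unique bounded measurable solution of the optimality equation, and a deterministic stationary policy attains it. We apply this only to retirement problems for a single process. It also shows that Glazebrook's restriction to stationary rules does not affect the definitions below.

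Given an initial state $x$, a policy $f$ taking actions $a(t)$ and a stopping time $\tau$, put

$$
r=E\sum_{t<\tau}\alpha^tR\{X(t),a(t)\},\qquad q=E\big[\alpha^\tau Q\{X(\tau)\}\big]. \tag{2.1}
$$

The retirement values, in the notation of Glazebrook (1993), are

$$
R^3(x,M)=\sup_{f,\tau}\,(r+Mq),\quad M\ge0;\qquad R^4(x,M)=\inf_{f,\tau}\,(r+Mq),\quad M\le0. \tag{2.2}
$$

The next two definitions are his.

DEFINITION 1. State $x$ is *influential* if $q>Q(x)$ for some $f$ and $\tau$. Its *Nash index* is

$$
N(x)=\begin{cases}\inf\{M\ge0:\ R^3(x,M)=MQ(x)\},& x\text{ not influential},\\ \inf\{M\le0:\ R^4(x,M)=MQ(x)\},& x\text{ influential}.\end{cases}
$$

Here $\inf\varnothing=\infty$, and a zero value is written $0^+$ in the first case and $0^-$ in the second. In increasing order of preference come $0^+$, the positive reals, $\infty$, the negative reals and $0^-$. Reals of the same sign have their usual order.

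DEFINITION 2. A deterministic stationary policy $\hat f$ is *dominating* if, for all $x$ and $M$, the values in (2.2) are unchanged when $f$ is fixed at $\hat f$. The process satisfies *Condition D* if it has such a policy.

We merge the two retirement problems by setting, for $0\le\theta\le\pi$,

$$
H_\theta(x)=\sup_{f,\tau}\,(r\cos\theta+q\sin\theta),\qquad
C_\theta(x,a)=R(x,a)\cos\theta+\alpha\int H_\theta(x')\,P(dx'|\,x,a).
$$

Both are continuous in $\theta$, since $r$ and $q$ are uniformly bounded. Clearly

$$
H_\theta(x)=\begin{cases}R^3(x,\tan\theta)\cos\theta,&\theta<\pi/2,\\ R^4(x,\tan\theta)\cos\theta,&\theta>\pi/2.\end{cases} \tag{2.3}
$$

The optimality equation for $H_\theta$ is

$$
H_\theta(x)=\max\Big[Q(x)\sin\theta,\ \max_{a\in A(x)}C_\theta(x,a)\Big]. \tag{2.4}
$$

If $\hat f$ is dominating, then fixing $f=\hat f$ leaves $H_\theta$ unchanged, by (2.3) and continuity at $\pi/2$. It therefore leaves the Nash index unchanged as well. The optimality equation for stopping under $\hat f$ then reads

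$$
H_\theta(x)=\max\big[Q(x)\sin\theta,\ C_\theta\{x,\hat f(x)\}\big]. \tag{2.5}
$$

Since $H_\pi=0$, we may define the *angle* of state $x$ by

$$
\nu(x)=\inf\{\theta\in(0,\pi]:\ H_\theta(x)=Q(x)\sin\theta\}\in[0,\pi].
$$

LEMMA 1. (i) *If $\theta\ge\nu(x)$, then $H_\theta(x)=Q(x)\sin\theta$.*

(ii) *If $\theta\le\nu(x)$ and $\hat f$ is dominating, then $H_\theta(x)=C_\theta\{x,\hat f(x)\}$.*

(iii) *$N(x)=\tan\nu(x)$, where the tangents of $0$, $\pi/2$ and $\pi$ are read as $0^+$, $\infty$ and $0^-$. Hence the preference order of indices is the usual order of angles.*

PROOF. (i) On $(0,\pi)$ the function $H_\theta(x)/\sin\theta=\sup(r\cot\theta+q)$ is nonincreasing, because $r\ge0$. It is at least $Q(x)$, because $\tau=0$ is allowed. Once equal to $Q(x)$ it therefore stays so. Continuity and $H_\pi=0$ deal with the endpoints.

(ii) For $0<\theta<\nu(x)$ this follows from (2.5), and it extends to $\theta=\nu(x)>0$ by continuity. For $\theta=0$ it follows from (2.5) because $C_0\ge0$.

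(iii) State $x$ is not influential exactly when $H_{\pi/2}(x)=Q(x)$, that is, by (i), when $\nu(x)\le\pi/2$. Now put $M=\tan\theta$ in Definition 1 and use (2.3). The exclusion of $\theta=0$ from the definition of $\nu$ is harmless: if $x$ is not influential and $R^3(x,0)=0$, then always $r=0$ and $q\le Q(x)$, so $\nu(x)=0$. □

LEMMA 2. *Run the process from $x$ under a dominating policy up to a stopping time $\tau$, and let $r$ and $q$ be as in* (2.1).

(i) *If $\nu\{X(t)\}\ge\theta$ for $t<\tau$, and $\nu\{X(\tau)\}\le\theta$ when $\tau<\infty$, then*

$$r\cos\theta+q\sin\theta=H_\theta(x).$$

(ii) *If $\theta=\nu(x)$ and $\tau=\inf[t:\nu\{X(t)\}<\theta]$, then for some $c\ge0$,*

$$\big(Q(x)-q,\ r\big)=c\,(\cos\theta,\ \sin\theta).$$

PROOF. (i) Let $\psi\le\theta$. Iterate Lemma 1(ii) up to time $\min(\tau,m)$ and let $m\to\infty$ to obtain

$$
H_\psi(x)=r\cos\psi+E\big[\alpha^\tau H_\psi\{X(\tau)\}\big]. \tag{2.6}
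$$

Take $\psi=\theta$ and apply Lemma 1(i) at $X(\tau)$.

(ii) Here $H_\theta(x)=Q(x)\sin\theta$, so (i) gives $r\cos\theta=\{Q(x)-q\}\sin\theta$. This is the required relation for some real $c$. If $0<\theta<\pi$, then $c=r/\sin\theta\ge0$. If $\theta=0$, then $\tau=\infty$ and $c=Q(x)\ge0$. If $\theta=\pi$, then $c=q-Q(x)$, and for $\pi/2<\psi<\pi$ equation (2.6) yields

$$
Q(x)\le \frac{H_\psi(x)}{\sin\psi}\le E\left[\alpha^\tau\,\frac{H_\psi\{X(\tau)\}}{\sin\psi}\right].
$$

The last ratio lies between $0$ and $\sup Q$, and it equals $Q\{X(\tau)\}$ once $\psi$ reaches $\nu\{X(\tau)\}<\pi$. Letting $\psi\uparrow\pi$ gives $Q(x)\le q$ by bounded convergence. □

**3. Index policies for competing MDPs with influence.** Take $n$ MDPs with influence which share the discount rate $\alpha$. We attach the label $i$ to all objects belonging to the $i$th. They form a *family of competing MDPs with influence* as follows:

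1. The state of the family is $\{X_1(t),\ldots,X_n(t)\}$.
2. At each $t\in\mathbb N$ one process $k$ and one action $a\in A_k\{X_k(t)\}$ are chosen. Given the history, process $k$ moves according to $P_k\{\cdot\,|\,X_k(t),a\}$, and the others do not move.
3. This choice earns $\alpha^tR_k\{X_k(t),a\}\prod_{i\ne k}Q_i\{X_i(t)\}$.
4. The *return* of a policy is its total expected reward. A policy is *optimal* if it maximises the return from every initial state.

Suppose throughout this section that each process $i$ has a dominating policy $\hat f_i$.

DEFINITION 3. A *Nash index policy* always chooses a process $k$ whose current index is most preferred, equivalently whose angle is largest, and takes the action $\hat f_k\{X_k(t)\}$. Ties may be resolved by any rule.

We first study one such policy. Call $(\nu_i(x_i),i)$ the *rank* of process $i$ in state $x_i$. Order ranks lexicographically, so that different processes never have equal rank. Let $W$ be the return of the Nash index policy which always chooses the process of highest rank. It is a bounded function of the initial state.

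Let $n\ge2$ and fix any process $k$. Write the state of the family as $(x,y)$, where $x\in\Omega_k$ and $y=(y_i)_{i\ne k}$, and put $\bar Q(y)=\prod_{i\ne k}Q_i(y_i)$. Let $\rho=(\theta,j)$ be the highest rank among the processes other than $k$.

Imagine running process $j$ alone, under $\hat f_j$, until its rank falls below $\rho$. This takes $\sigma\ge1$ steps and, if $\sigma<\infty$, changes $y$ into a random state $Y$. The angle $\theta$ and the law of $(\sigma,Y)$ depend on $y$ but not on $x$.

LEMMA 3. *For each $y$ there is a constant $c\ge0$ such that*

$$
\bar Q(y)-E\big[\alpha^\sigma\bar Q(Y)\big]=c\cos\theta \tag{3.1}
$$

*and, for every $x\in\Omega_k$,*

$$
W(x,y)-E\big[\alpha^\sigma W(x,Y)\big]=c\,H^k_\theta(x). \tag{3.2}
$$

PROOF. Let $r_j$ and $q_j$ be the quantities (2.1) for the run of process $j$, and put

$$
(u,v)=\big(Q_j(y_j)-q_j,\ r_j\big)\prod_{i\ne j,k}Q_i(y_i).
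$$

By Lemma 2(ii), $(u,v)=c(\cos\theta,\sin\theta)$ for some $c\ge0$. Since $u$ is the left side of (3.1), that equation holds.

Independently of this run, run process $k$ from $x$ under $\hat f_k$ until the first time $\tau\ge0$ at which its rank is below $\rho$. Let $X$ be the state reached, and let $r_k$ and $q_k$ be the quantities (2.1).

Started at $(x,y)$, the policy defining $W$ makes these $\tau$ steps of process $k$ and then the $\sigma$ steps of process $j$. Hence, by independence,

$$
W(x,y)=r_k\bar Q(y)+q_kv+E\big[\alpha^{\tau+\sigma}W(X,Y)\big].
$$

In state $Y$ every process other than $k$ has rank below $\rho$. Started at $(x,Y)$, the policy therefore also begins with the $\tau$ steps of process $k$. Hence

$$
E\big[\alpha^\sigma W(x,Y)\big]=r_kE\big[\alpha^\sigma\bar Q(Y)\big]+E\big[\alpha^{\tau+\sigma}W(X,Y)\big].
$$

The difference of these two expressions is $r_ku+q_kv=c(r_k\cos\theta+q_k\sin\theta)$. The angle of process $k$ is at least $\theta$ before $\tau$ and at most $\theta$ at $\tau$, so Lemma 2(i) gives (3.2). □

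THEOREM 4 [Glazebrook (1993), Theorem 7]. *If each process $i$ satisfies Condition* D, *with dominating policy $\hat f_i$, then every Nash index policy is optimal for the family.*

PROOF. For $n=1$ this is Definition 2 applied to $R^3(\cdot,0)$, so let $n\ge2$. Fix $k$, $x\in\Omega_k$ and $a\in A_k(x)$. The *slack* of action $a$ in state $(x,y)$ is

$$
\Delta(y)=W(x,y)-\bar Q(y)R_k(x,a)-\alpha\int W(x',y)\,P_k(dx'|\,x,a).
$$

Apply (3.2) to the first and third terms and (3.1) to the second. By Fubini's theorem and (2.4),

$$
\Delta(y)-E\big[\alpha^\sigma\Delta(Y)\big]=c\,\big\{H^k_\theta(x)-C^k_\theta(x,a)\big\}\ge0. \tag{3.3}
$$

Let $\delta=\min\{0,\inf_y\Delta(y)\}$, which is finite. As $\sigma\ge1$, (3.3) gives $\Delta(y)\ge\alpha\delta$ for all $y$. Thus $\delta\ge\alpha\delta$, which forces $\delta=0$. So every action has nonnegative slack in every state.

Now take any policy, and let $\Delta_t$ be the slack of the action it takes at time $t$. Since $W$ is bounded, telescoping shows that its return from an initial state $z$ is

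$$
W(z)-E\sum_{t\ge0}\alpha^t\Delta_t\ \le\ W(z). \tag{3.4}
$$

Hence $W$ is the optimal return. In particular, neither $W$ nor the slacks depend on how the processes are labelled.

Finally, suppose that process $k$ has a largest angle in some state. Relabel so that it has the largest label. The policy defining $W$ then takes the action prescribed by $\hat f_k$ in that state, so this action has zero slack. Every Nash index policy therefore has $\Delta_t=0$ for all $t$, and is optimal by (3.4). □

When every action set is a singleton, Condition D is automatic and Theorem 4 is the theorem of Nash (1980). When every $Q_i\equiv1$ it is that of Whittle (1980). With both restrictions it is the Gittins index theorem.

**4. Stoppable bandit processes with influence.** We close by recovering the application in Glazebrook [(1993), Corollary 9]. A *stoppable* process has two actions in each state. Action $a$ continues the process, while action $b$ leaves the state unchanged and has reward $(1-\alpha)\mu(x)$. Let

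$$S=\{x:\ C_0(x,a)<H_0(x)\}$$

be the set of states in which $b$ is the only optimal action for the process on its own. Let $\hat f$ choose $b$ on $S$ and $a$ elsewhere. *Condition* G′ requires that, on $S$, the index be finite and satisfy $\mu(x)=Q(x)N(x)$.

COROLLARY 5. *Under Condition* G′ *the policy $\hat f$ is dominating. Hence every Nash index policy is optimal for a family of stoppable processes which all satisfy Condition* G′.

PROOF. It suffices to verify (2.5), since by uniqueness $H_\theta$ is then the value of optimal stopping under $\hat f$. We have $C_\theta(x,b)=(1-\alpha)\mu(x)\cos\theta+\alpha H_\theta(x)$. So $H_\theta(x)\ge\mu(x)\cos\theta$, with equality exactly when $b$ attains the maximum in (2.4).

Let $x\notin S$. If $\theta\ge\pi/2$, then $Q(x)\sin\theta\ge\mu(x)\cos\theta$. If $\theta<\pi/2$, then $H_\theta\ge H_0\cos\theta$, and so

$$C_\theta(x,a)\ge C_0(x,a)\cos\theta=H_0(x)\cos\theta\ge\mu(x)\cos\theta.$$

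In either case $b$ can be dropped from (2.4).

Let $x\in S$. Then $\mu(x)=H_0(x)>0$, so $0<N(x)<\infty$. For $0\le M\le N(x)$,

$$R^3(x,M)\le R^3\{x,N(x)\}=Q(x)N(x)=\mu(x).$$

By (2.3), $b$ attains the maximum in (2.4) when $\theta\le\nu(x)$. Retirement attains it when $\theta\ge\nu(x)$, by Lemma 1(i). Hence $a$ can be dropped. This proves (2.5), and Theorem 4 applies. □
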